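\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{Criminal Property Rights with Many Groups:\\ Thresholds and the Large-City Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Campana, Giovannetti, Pin and Rozzi analyze a model of territorial competition among three organized crime groups (OCGs) and simulate larger cities. We treat any number of OCGs analytically, under one amendment: an OCG discounts its own visits when assessing an area it has used. A violence-free equilibrium exists exactly when activity reaches an explicit threshold. Our main result concerns large cities with a continuous revenue distribution. It covers every activity level and all exact or asymptotically exact stationary equilibria in which the average outing collides in a vanishing share of the areas. Outside a vanishing share of areas, the city splits into a deserted low-revenue zone, a controlled middle zone and a contested top zone, with concentration and streaks in closed form. The middle zone survives however low activity is. We also construct asymptotically exact equilibria at every activity level, and determine their limiting violence in each area through a continued fraction.

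\noindent\textsc{Keywords:} Criminal property rights $|$ Territorial violence $|$ Search $|$ Large games
\end{abstract}

\section{Introduction}

Where no court protects possession, exclusive use of a resource lasts only while rivals prefer to look elsewhere. Whether they do depends on what the other resources offer, and hence on everybody else's behavior. In an urban drug market, control of one neighborhood is therefore determined together with control of all the others.

\citet{CGPR}, henceforth CGPR, model this problem with organized crime groups (OCGs) that leave their turf at rate $\eta$, search for a vacant area, and pay $c$ for each collision with a rival. Their Propositions 1--3 rank the concentration, violence and streaks of three areas visited by three OCGs. Every area is controlled at high $\eta$, only the middle one at intermediate $\eta$, and none at low $\eta$. For more than three OCGs they rely on simulations.

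In this paper we study $N$ OCGs and $M\ge N$ areas with revenues $u_1>\dots>u_M$. We amend the beliefs of CGPR in one respect: an OCG assessing an area it has used does not count its own visits as a threat. Without some such correction, the assignment of one area to each OCG is never an equilibrium. With it, a violence-free equilibrium exists if and only if $\eta\ge(u_1-u_N)/c$, and the intermediate regime of CGPR extends to every $N\ge3$ (Proposition~\ref{prop:finite}). The range of $\eta$ covered by that extension, however, vanishes as the city grows.

Our main result, Theorem~\ref{thm:main}, covers every $\eta>0$ in large cities with a continuous revenue distribution. It applies to all stationary equilibria, exact or with vanishing error, in which the average outing has $o(N)$ collisions. This holds whenever the OCGs together do not lose money. One equation determines a cutoff $u^*$. Apart from a vanishing share of exceptions, areas below $u^*$ are almost deserted, areas between $u^*$ and $u^*+c\eta$ are controlled and almost always peaceful, and richer areas are contested. We obtain the limiting values of concentration and streaks, where CGPR obtain rankings. Theorem~\ref{thm:exist} constructs such equilibria, with vanishing error, and computes their violence. In this limit there is no third regime: low activity narrows the controlled zone but never removes it.

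The question belongs to the literature on possession without enforcement \citep{Hir,Haf}. After CGPR, the closest model is the parking problem of \citet{HKM}, in which identical searchers come to enjoy persistently unequal outcomes. Our belief correction is analogous to the self-impact correction of Marsili and Challet for minority games, surveyed by \citet{Cha}. The equalization of returns across our top zone is a form of the ideal free distribution of \citet{FL}. \citet{YIF} study mean-field competition for ex ante identical locations whose rewards are shared. They work directly in a limit model, whereas we start from finite cities. The proof of Theorem~\ref{thm:exist} adapts the coupling of \citet{Lig}, and its route from coupling to concentration to a fixed point follows work on routing networks by \citet{BL}.

Section~\ref{sec:emp} recalls the evidence. Section~\ref{sec:theory} presents the model and results, and Section~\ref{sec:disc} discusses implications and limits. Proofs are in the Appendix.

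\section{Empirical Motivation}\label{sec:emp}

We use no new data. CGPR observe 134 OCGs across 180 areas of Merseyside and measure revenue by recorded drug dealing. They describe three blocks of areas: a low-revenue block with few OCGs, a middle block with a stable OCG presence, long streaks and little violence, and a top block where presence and violence rise with revenue. A three-area model assigns one area to each block. It cannot explain why many different revenues produce three blocks, or where the boundaries fall. These are the questions we address.

\section{A Theory of Property Rights with Many OCGs}\label{sec:theory}

Following CGPR, an area is under \emph{property rights} if exactly one OCG ever tries to exploit it.

\subsection{The model with $N$ OCGs and $M$ areas}

There are $N\ge2$ OCGs and $M\ge N$ areas, with $u_1>\dots>u_M>c>0$. Write $v_m=u_m/c$. Independently of the others, each OCG leaves its turf at rate $\eta$ and returns at rate $1$, so it is in the city with probability $\pi=\eta/(1+\eta)$. On each \emph{outing} it tries areas one after another, instantaneously. It pays $c$ for a \emph{collision} at each occupied area and stays in the first vacant one, earning its revenue.

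An OCG's \emph{record} gives, for each area it has visited, the time $s$ since it last saw the area, and whether it exploited it ($z=0$) or collided there ($z=1$). We call an entry with $z=0$ a \emph{claim}. The area last exploited is the OCG's \emph{home}, and has $s=0$ during the stay. A strategy maps the record to a possibly random order of exploration. A \emph{play} is a strategy profile, not necessarily symmetric, together with a stationary ergodic law of records and positions.

For a given play, the \emph{concentration} $O_m=1-p^m$ is the probability that area $m$ is occupied. It is also the rate of entries into $m$, and
\begin{equation}\label{eq:mass}
\sum_m O_m=N\pi .
\end{equation}
The \emph{violence} $V_m$ is the rate of collisions in $m$, and $\widetilde V_m$ is the probability of at least one collision there in a unit of time. We measure \emph{streaks} by the rate $R_m$ of entries made by the previous occupant. The mean number of consecutive stays by one OCG is then $O_m/(O_m-R_m)$.

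\paragraph{Exploration Patterns.} In CGPR, an OCG believes $m$ to be vacant with probability
\begin{equation}\label{eq:belief}
q=p\bigl(1-e^{-s/(1-p)}\bigr)+(1-z)e^{-s/(1-p)},
\end{equation}
where $p=p^m$. We set $q=p$ if there is no record or if $p=1$. Areas are tried in decreasing order of $u_m-c/q$, or equivalently of the \emph{index} $v_m-(1-q)/q$. Put
\[
a_m=\frac{O_m}{1-O_m},\qquad w_m=v_m-a_m,\qquad W=\max_m w_m .
\]
Here $a_m$ is the mean entry rate while $m$ is vacant, and $w_m$ is its index in the absence of information.

Read literally, \eqref{eq:belief} makes a sole user wary of its own traffic. If each OCG had its own area, these areas would all have $a_m=\eta$. After a long absence, the user of the worst would try the best, whatever the value of $\eta$. We therefore subtract the OCG's own entry rate: \emph{for claims, we use \eqref{eq:belief} with}
\begin{equation}\label{eq:hat}
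p=\hat p^m=\frac1{1+(a_m-\eta)_+}.
\end{equation}
All other beliefs are unchanged. The index of a claim thus falls weakly with $s$, from $v_m$ toward $v_m-(a_m-\eta)_+$. Without a claim the index is at most $w_m$. Proposition~\ref{prop:literal} treats the unamended beliefs.

\paragraph{Equilibrium Analysis.} An outing is \emph{$\eps$-optimal} if each area tried has an index within $\eps$ of the best among those not yet tried. A play is an \emph{$\eps$-equilibrium} if, with beliefs computed from its own vacancy probabilities,
\begin{itemize}
\item[(E1)] an OCG whose home has index above $W+\eps$ tries its home first;
\item[(E2)] at least a share $1-\eps$ of outings are $\eps$-optimal.
\end{itemize}
An \emph{equilibrium} is a $0$-equilibrium. For $\eps=0$, (E2) is the rule of CGPR, and an OCG that follows it from an empty record satisfies (E1) automatically. Indeed, by induction no area other than its home has index above $W$: a former home remains a claim only if it was passed over for such an area, and its index cannot rise before the next visit.

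\begin{proposition}\label{prop:finite}
Let $M\ge N\ge2$.
\begin{itemize}
\item[(i)] In every equilibrium, $V_m>0$ for each area with $v_m>v_N+\eta$.
\item[(ii)] A violence-free equilibrium exists if and only if $\eta\ge v_1-v_N$. In that case there is one with property rights over areas $1,\dots,N$.
\item[(iii)] If $N\ge3$ and $\max\{v_1-v_{N-1},\,v_2-v_N\}\le\eta<v_1-v_N$, there is an equilibrium with property rights over areas $2,\dots,N-1$ and violence only in area $1$. For $1<m<N$ it has $O_1>O_m>O_N$ and $R_m>R_1>R_N$. Along these equilibria, $O_1\to\pi$ and $V_1\to0$ as $\eta\uparrow v_1-v_N$.
\end{itemize}
\end{proposition}

For $N=3$ the endpoints in (iii) are the two thresholds of CGPR, and the rankings are those of their intermediate regime. The jumps at the upper threshold in their Corollaries 1 and 2 do not appear along these equilibria, because attacks become arbitrarily rare near it.

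\subsection{Large cities}

Fix $\eta>0$ and let $N\to\infty$. Throughout this subsection, all $v_m$ lie in a fixed interval $[\underline v,\overline v]$, and $N^{-1}\sum_m\delta_{v_m}$ converges weakly to a finite atomless measure $\nu$ with support $[\underline v,\overline v]$. Its total mass is $\lim M/N\ge1$.

For $x>\eta$, let $\lambda(x)$ be the unique positive solution (see Lemma~\ref{lem:cf}) of
\begin{equation}\label{eq:cf}
x=F(\lambda):=\eta+\lambda+\cfrac{\lambda}{2\eta+\lambda+\cfrac{\lambda}{3\eta+\lambda+\cdots}}\;.
\end{equation}
Define $\varphi$ and $\rho$, and extend $\lambda$, as follows.
\begin{center}
\begin{tabular}{llccc}
\toprule
Zone & & $\varphi(x)$ & $\rho(x)$ & $\lambda(x)$\\
\midrule
Low & $x\le0$ & $0$ & $0$ & $0$\\
Middle & $0<x\le\eta$ & $\eta/(1+\eta)$ & $\eta/(1+\eta)$ & $0$\\
Top & $x>\eta$ & $x/(1+x)$ & $\eta/(1+x)$ & $F^{-1}(x)$\\
\bottomrule
\end{tabular}
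\end{center}
The function $\Phi(w)=\int\varphi(v-w)\,d\nu(v)$ is continuous and nonincreasing. On $[\underline v,\overline v]$ it decreases strictly from at least $\pi$ to $0$. Hence there is a unique $w^*\in[\underline v,\overline v)$ with
\begin{equation}\label{eq:cut}
\Phi(w^*)=\pi .
\end{equation}
The revenue cutoff is $u^*=cw^*$, and the zone of area $m$ is that of $x_m=v_m-w^*$.

\paragraph{Concentration Levels and Streaks.} Our main result says that the table describes large cities however ties between areas are broken.

\begin{theorem}\label{thm:main}
Take any sequence of $\eps_N$-equilibria with $\eps_N\to0$ and $\sum_mV_m=o(N^2)$. Then
\begin{itemize}
\item[(i)] $\sum_m|O_m-\varphi(x_m)|=o(N)$;
\item[(ii)] $\sum_m|R_m-\rho(x_m)|=o(N)$;
\item[(iii)] $\displaystyle\sum_{m:\,x_m\le\eta}\widetilde V_m=o(N)$ and
$\displaystyle\sum_{m:\,x_m>\eta}\Bigl(\frac{\eta(x_m-\eta)}{1+x_m}-V_m\Bigr)_+=o(N)$.
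\end{itemize}
\end{theorem}

The hypothesis on violence is mild. If the total payoff $\sum_m(u_mO_m-cV_m)$ is nonnegative, then $\sum_mV_m\le\overline vN$.

To see the mechanism, think of $w^*$ as the value of searching elsewhere. An incumbent keeps an undisturbed area if $v_m>w^*$. Its visits alone produce occupancy odds of $\eta$, so outsiders stay away if $v_m-\eta<w^*$. Both conditions hold in the middle zone. Above it, outsiders keep arriving until the odds reach $x_m$. Concentration is therefore flat in the middle and increasing at the top, while streaks peak in the middle. Outside $o(N)$ areas, the mean number of consecutive stays diverges in the middle zone and is close to $x_m/(x_m-\eta)$ in the top zone.

\paragraph{Violence Levels.} Theorem~\ref{thm:main} bounds violence at the top from below. The next result shows that its hypotheses can always be met, and computes violence when displaced OCGs draw their targets independently.

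\begin{theorem}\label{thm:exist}
For every $\eta>0$ there are $\eps_N$-equilibria, with $\eps_N\to0$, such that
\[
\max_m|V_m-\lambda(x_m)|\to0
\]
and all but $o(N)$ areas of the middle zone are under property rights. In particular $\sum_mV_m=O(N)$, so Theorem~\ref{thm:main} applies to them.
\end{theorem}

The $k$th level of \eqref{eq:cf} corresponds to $k$ OCGs regarding the same area as their home. Since $x-\eta-1\le\lambda(x)\le x-\eta$ in the top zone, violence there grows roughly linearly with revenue, even as concentration levels off.

\paragraph{Comparative Statics.} Define $v^\dagger\in[\underline v,\overline v)$ by $\nu((v^\dagger,\overline v])=1$, and put $\overline\eta=\overline v-v^\dagger$. This is the limit of $v_1-v_N$.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] The middle zone has positive $\nu$-mass for every $\eta>0$. The top zone has positive mass if and only if $\eta<\overline\eta$.
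\item[(ii)] The cutoff $w^*$ is continuous and nonincreasing in $\eta$. For each $v$, the limiting concentration $\varphi(v-w^*)$ is nondecreasing in $\eta$.
\item[(iii)] In the equilibria of Theorem~\ref{thm:exist}, $\lim N^{-1}\sum_mV_m$ is continuous in $\eta$, is positive exactly on $(0,\overline\eta)$, and tends to $0$ as $\eta\to0$.
\end{itemize}
\end{corollary}

Finally, we describe what happens without the belief correction. Let $\psi(x)=x_+/(1+x_+)$, and let $w^\circ$ be the unique real solution of $\int\psi(v-w^\circ)\,d\nu=\pi$.

\begin{proposition}\label{prop:literal}
Suppose that claims are evaluated with $p^m$ instead of $\hat p^m$. Any sequence satisfying the hypotheses of Theorem~\ref{thm:main} then has $\sum_m|O_m-\psi(v_m-w^\circ)|=o(N)$. If $M/N\to1$, it also has $\liminf N^{-1}\sum_mV_m>0$, however large $\eta$ is.
\end{proposition}

\section{Discussion}\label{sec:disc}

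CGPR warn that policing which lowers $\eta$ may raise violence. In the large-city equilibria of Theorem~\ref{thm:exist}, this happens as $\eta$ falls through $\overline\eta$. The rise is gradual, and a deep enough reduction reverses it. Lower activity never raises limiting concentration at any revenue level. Nor does it end criminal control: it raises the cutoff $u^*$ and leaves a controlled zone just above it. Enforcement guided only by violence would overlook that zone at every activity level.

The analysis has limits. As in CGPR, OCGs optimize one outing at a time using a belief formula, without full Bayesian updating. Exact equilibria are constructed only in the ranges of Proposition~\ref{prop:finite}, and we make no existence claim for the unamended beliefs. We have not excluded loss-making equilibria with of order $N^2$ collisions per unit of time. The formula $\lambda$ is proved only for the equilibria of Theorem~\ref{thm:exist}. For the others covered by Theorem~\ref{thm:main}, we have the bounds in its part (iii).

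\appendix
\section{Proofs}

All rates are stationary mean numbers of events per unit of time. A bounded count rises and falls at the same rate. Outings occur at rate $N\pi\le N$, and entries into any one area at rate at most $1$. ``With high probability'' means with probability tending to $1$.

\subsection{Two lemmas valid in every play}

Let $d_m$ be the rate of entries into $m$ by OCGs without a claim on it. These entries create claims, and collisions of claim holders destroy them. So the latter also have rate $d_m$, and $d_m\le V_m$. Let $X,Y$ be independent exponential variables with rates $1$ and $\eta$, and put $r(t)=\PP(X+Y>t)$.

\begin{lemma}\label{lem:excess}
For all $t>0$, $(1+\eta)(O_m-\pi)\le(1+e^t)d_m+r(t)$.
\end{lemma}

\begin{proof}
Consider a stay of OCG $i$ in $m$ that starts at time $0$, lasts $X$, and is followed by time $Y$ in the turf. Run a shadow process, with the same clocks and randomization for the rivals, in which $i$ never leaves. Let $\tau\le\infty$ be the first time a rival with a claim tries $m$ in the shadow process. Then $\tau$ is independent of $(X,Y)$. Rivals behave identically in the two processes until time $X+Y$ or the first rival entry into $m$, whichever is earlier.

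Suppose $\tau>X+Y$. If no rival enters before $X+Y$, then the last occupant of a vacant $m$ starts an outing, an event of rate at most $\eta(1-O_m)$. Otherwise the first rival to enter has no claim, an event of rate at most $d_m$.

A stay with $\tau<X$ contains a collision of a claim holder, so $O_m\E e^{-\tau}\le d_m$. Also $\PP(\tau\le X+Y)\le e^t\E e^{-\tau}+r(t)$. Adding up the cases gives $O_m\le\eta(1-O_m)+d_m+e^td_m+r(t)$.
\end{proof}

Call $m$ \emph{retained} if $O_m>0$ and every OCG with home $m$ tries it first.

\begin{lemma}\label{lem:ret}
If $m$ is retained, then $R_m=\eta(1-O_m)$. Hence $J_m:=O_m-R_m=(1+\eta)(O_m-\pi)\ge0$. Moreover, $V_m\ge\eta J_m$ and $\widetilde V_m\le2(1+\eta)J_m$.
\end{lemma}

\begin{proof}
By ergodicity $m$ has a last occupant. Whenever $m$ is vacant, that OCG is in its turf and comes back at rate $\eta$. This gives $R_m$.

Call an attempt on $m$ by any other OCG a \emph{challenge}. Challenges have rate $b=V_m+J_m$, and $m$ is occupied just after each one. Until the next challenge, the occupant moves between $m$ and its turf unobserved. The gap $\tau$ is therefore independent of its clocks, and the two-state transition probability gives
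\[
J_m=b\,(1-\pi)\,\E\bigl[1-e^{-(1+\eta)\tau}\bigr].
\]
Thus $b\ge(1+\eta)J_m$, which means $V_m\ge\eta J_m$. A unit interval contains a challenge with probability $b\,\E\min\{\tau,1\}$. The last bound follows from $\min\{\tau,1\}\le2(1-e^{-\tau})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

(i) Suppose $v_m>v_N+\eta$ and $V_m=0$. Lemma~\ref{lem:excess} with $t\to\infty$ gives $a_m\le\eta$. Nobody has collided in $m$, so its index is always at least $v_m-\eta>v_N$. With probability $\pi^N$ all OCGs are in the city, and one of them is in an area $k\ge N$. That area had index at most $v_N$, so this OCG tried $m$ earlier in its outing and collided. This is a contradiction.

(ii) Necessity follows from (i). Conversely, give OCG $i$ area $i$ and no other record. Its home has constant index $v_i\ge v_N$. Every other index is at most $\max\{v_1-\eta,v_N\}=v_N$.

(iii) Give areas $2,\dots,N-1$ to one owner each, and fix $\tau>0$. Each of the two remaining OCGs tries area $1$ and then area $N$. If it collided in area $1$ less than $\tau$ ago, it goes straight to area $N$. The last occupant of area $1$ has a claim on it, and only an OCG without that claim goes to area $N$. So there are no collisions in area $N$.

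Up to the two labels, positions and the records of area $1$ regenerate at each collision. For time $\tau$, area $1$ has a single user. The remainder of the cycle is the absorption time of a fixed finite chain, whose initial law is continuous in $\tau$. Hence there is a stationary ergodic play, $O_1$ is continuous in $\tau$, $O_1\to\pi$ as $\tau\to\infty$, and $0<V_1\le1/\tau$. Area $1$ is retained and changes hands, so $O_1>\pi$ and $O_N=2\pi-O_1<\pi$. As $\eta<v_1-v_N$, the intermediate value theorem gives a $\tau$ with
\begin{equation}\label{eq:tau}
1-e^{-\tau/O_1}=\frac{1+a_1}{1+v_1-v_N}.
\end{equation}
This says that the index of area $1$ reaches $v_N$ exactly $\tau$ after a collision. In particular $w_1>v_N$. Both competitors hold claims on area $N$, of constant index $v_N$. To them, an owned area has index at most $v_2-\eta\le v_N$. Each owner has home index at least $v_{N-1}\ge\max\{v_1-\eta,v_N\}\ge W$. So (E1) and (E2) hold with $\eps=0$.

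For streaks, put $y=O_1-\pi>0$, so that $R_1=\pi-\eta y$ and $J_1=(1+\eta)y$. After area $1$ changes hands, the next challenge comes at rate $\eta$ and succeeds with probability $\sigma=1/(1+2\eta)$. Given that it is positive, the number of changes in a cycle is thus geometric. It has mean $1/(1-\sigma)$ and is odd with probability $1/(1+\sigma)$. Area $N$ changes hands exactly when this number is odd, hence at rate $J_1(1-\sigma)/(1+\sigma)=\eta y$. So $R_N=\pi-y-\eta y<R_1<\pi$, while owned areas have $O_m=R_m=\pi$.

Finally, $\eta<a_1<v_1-v_N$. As $\eta\uparrow v_1-v_N$, this gives $O_1-\pi\to0$, and \eqref{eq:tau} gives $\tau\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\eps=\eps_N$. By \eqref{eq:mass} some area has $a_m\le\eta$, so $\underline v-\eta\le W\le\overline v$. It suffices to argue along subsequences, and we may assume $W\to W_\infty$. Steps 1--3 show that $\Phi(W_\infty)=\pi$.

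Let $A_\delta=\{m:w_m\ge W-\delta\}$. Areas in $A_1$ have $p^m\ge p_0:=1/(2+\eta+\overline v-\underline v)$. Fix $\delta\in(0,1/4)$, and take $N$ so large that $\eps<\delta$. By \eqref{eq:belief} there is a $T=T(\delta)$, independent of $N$, with the following property.
\begin{itemize}
\item[$(*)$] If an OCG has not collided in $m\in A_1$ during the last $T$ units of time, its index of $m$ is at least $w_m-\delta$.
\end{itemize}

\paragraph{Step 1: a lower bound in every area.} By definition, $a_m\ge v_m-W$. Suppose $v_m>W+\eps$ and $a_m<\eta$. Then $O_m>0$ and claims on $m$ have index $v_m$, so $m$ is retained by (E1). Lemma~\ref{lem:ret} gives $a_m\ge\eta$, a contradiction. Hence
\begin{equation}\label{eq:lower}
O_m\ge\varphi(v_m-W-\eps)\quad\text{for all }m,
\end{equation}
and \eqref{eq:mass} gives $\Phi(W_\infty)\le\pi$.

\paragraph{Step 2: many nearly best areas.} Suppose $\liminf|A_\delta|/N>0$ for every $\delta>0$. Call an outing \emph{poor} if it tries an area of index below $W-3\delta$. By $(*)$, an OCG making a poor $\eps$-optimal outing has collided in every area of $A_\delta$, either in that outing or in the preceding $T$ units of time. A given collision is counted in this way by at most $1+\eta T$ outings on average. So the rate of poor outings is at most
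\begin{equation}\label{eq:poor}
\eps N+\frac{1+\eta T}{|A_\delta|}\sum_mV_m=o(N).
\end{equation}
Every entry into an area with $v_m<W-3\delta$ is poor, so these areas have total concentration $o(N)$. Every entry without a claim into an area outside $A_{3\delta}$ is also poor. Summing Lemma~\ref{lem:excess}, and letting $N\to\infty$ and then $t\to\infty$, gives $\sum_{m\notin A_{3\delta}}(O_m-\pi)_+=o(N)$. In $A_{3\delta}$ we have $a_m\le v_m-W+3\delta$. Together these bounds give
\[
N\pi\le\sum_m\varphi(v_m-W+4\delta)+o(N).
\]
Letting $N\to\infty$ and then $\delta\to0$, we obtain $\Phi(W_\infty)\ge\pi$.

\paragraph{Step 3: few nearly best areas.} Otherwise, along a further subsequence, $A:=A_{4\delta}$ has size $o(N)$ for all small $\delta$. Let $C=\{m:v_m\ge W-2\delta\}$. We show that $\liminf|C|/N\ge1$. Letting $\delta\to0$ then gives $\nu((W_\infty,\infty))\ge1$, and again $\Phi(W_\infty)\ge\pi$.

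Call an outing \emph{double} if it collides in one area and ends in another, both outside $A$ and both of index at least $W-2\delta$. Both areas must then be claims. We first show that double outings have rate $o(N)$.

For $\theta\in(W-3\delta,W-2\delta)$, let $K_i$ count the claims of OCG $i$ with index above $\theta$. The bounded count $(K_i-1)_+$ cannot rise between outings, and it falls at each double outing. It rises, by one, only if $i$ enters an area not counted in $K_i$ while leaving a counted claim untried. Suppose such an outing is $\eps$-optimal and ends outside $A$, in an area of index $y$. Then $y>\theta-\eps>W-4\delta$, so this area is a claim. As it was not counted, $\theta\in[y,y+\eps)$. Equating the rates of rises and falls, summing over $i$ and averaging over $\theta$, we bound the rate of double outings by $\eps N+|A|+\eps N/\delta=o(N)$.

Call an outing \emph{exceptional} if it is double, ends in $A$, or is not $\eps$-optimal. Exceptional outings thus have rate $o(N)$.

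Now suppose $|C|\le N/k$ along a subsequence, for some real $k>1$. Choose $m^*$ with $w_{m^*}=W$, and put $I=[T,T+p_0/2]$. The event $E$ that $m^*$ is vacant throughout $I$ has probability at least $p_0-p_0/2$. Let $G_i$ be the event that the first outing of $i$ after time $0$ starts in $I$, and that the ensuing stay outlasts $I$. Given the state at time $0$, its probability is at least a constant $\beta\in(0,1)$. Thin $G_i$ independently so that this probability equals $\beta$. Let $f_i$ be the first area outside $A$ in the order chosen for that outing. Given the state at time $0$, the pairs $(G_i,f_i)$ are independent, since each depends only on its OCG's clocks and randomization. Put
\[
U=\#\{i:G_i\text{ occurs}\}-\#\{m\in C:\ G_i\text{ occurs and }f_i=m\text{ for some }i\}.
\]
The stays in question overlap, so at least $U$ of these outings fail to end in $f_i$ or have $f_i\notin C$.

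On $E$, all these failing outings are exceptional. Indeed, by $(*)$ an $\eps$-optimal one tries only areas of index at least $W-2\delta$, because $m^*$ is available. If it ends outside $A$, it has tried $f_i$, so $f_i\in C$. It therefore collided in $f_i$ and is double.

It remains to bound $U$, conditionally on the state at time $0$. Let $b_{im}=\PP(G_i,f_i=m)\le\beta$. By concavity of the logarithm, $1-b_{im}\ge(1-\beta)^{b_{im}/\beta}$. Since $\sum_{i,m}b_{im}=\beta N$ and $|C|\le N/k$, concavity of $x\mapsto1-(1-\beta)^x$ gives
\[
\E U\ge\beta N-\frac Nk\bigl(1-(1-\beta)^k\bigr)=:c_1N,\qquad c_1>0 .
\]
Changing one pair changes $U$ by at most $1$, so $\operatorname{Var}U\le N$ by the Efron--Stein inequality. Thus $U\ge c_1N/2$ with high probability. The expected number of exceptional outings in $I$ is then at least $(p_0/2-o(1))c_1N/2$, a contradiction.

\paragraph{Step 4: conclusion.} We have $\Phi(W_\infty)=\pi$, and hence $W_\infty\le w^*$. By \eqref{eq:mass}, the nonnegative gaps in \eqref{eq:lower} sum to $o(N)$. The differences $\varphi(v_m-W-\eps)-\varphi(x_m)$ have a common sign and also sum to $o(N)$. This proves (i).

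Fix $\xi>0$. By (i), outside $o(N)$ areas, those with $x_m>\xi$ have $a_m=\max\{\eta,x_m\}+o(1)$ uniformly. Claims on them have index at least
\[
v_m-(a_m-\eta)_+=w^*+\min\{x_m,\eta\}+o(1)>W+\eps .
\]
They are therefore retained, and Lemma~\ref{lem:ret} applies with $J_m=(x_m-\eta)_+/(1+x_m)+o(1)$. In the low zone, use (i) with $R_m\le O_m$ and $\widetilde V_m\le2O_m$. The latter holds because a collision requires the area to be occupied initially or entered during the interval. All summands in (ii) and (iii) are bounded and $\nu$ is atomless, so letting $\xi\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}

\begin{lemma}\label{lem:cf}
The fraction $F$ converges and is continuous in $\lambda\ge0$ and $\eta>0$. The difference $F(\lambda)-\lambda$ is nondecreasing in $\lambda$, lies in $[\eta,\eta+1]$, and equals $\eta$ at $0$. There is a unique probability vector $(s_k,y_k)_{k\ge1}$ with
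\begin{equation}\label{eq:bal}
y_k=(k\eta+\lambda)s_k,\qquad \lambda s_k=k\eta\,y_{k+1},
\end{equation}
and it satisfies $\sum_ky_k/\sum_ks_k=F(\lambda)$.
\end{lemma}

\begin{proof}
For $h\ge0$ put
\[
S_h=\sum_{j\ge0}\frac{(\lambda/\eta)^j}{j!\,\prod_{i=1}^{j+h}(i\eta+\lambda)} .
\]
Solving \eqref{eq:bal} recursively shows that $y_{j+1}$ and $s_{j+1}$ are a common multiple of the $j$th terms of $S_0$ and $S_1$. Comparing terms gives $S_{h-1}=(h\eta+\lambda)S_h+\lambda S_{h+1}$. So $F_h=S_{h-1}/S_h$ satisfies $F_h=h\eta+\lambda+\lambda/F_{h+1}$. On $[(h+1)\eta,\infty)$, the right side is Lipschitz in $F_{h+1}$ with constant $\lambda/((h+1)\eta)^2$, which tends to $0$. The truncated fractions therefore converge to the continuous function $F_1=S_0/S_1$.

In each truncation, downward induction shows that $F_h$ and $\lambda/F_h=(h\eta/\lambda+1+1/F_{h+1})^{-1}$ are both nondecreasing in $\lambda$. The remaining claims follow from $F-\lambda=\eta+\lambda/F_2$.
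\end{proof}

If $\overline v\le w^*+\eta$, then \eqref{eq:cut} gives $\nu((w^*,\overline v])=1$, so $v_N\to w^*$. Giving area $i$ to OCG $i$ proves the theorem, with $\eps_N=(v_1-v_N-\eta)_+$. From now on assume $\overline v>w^*+\eta$.

\paragraph{The play.} Let $\LL,\MM,\HH$ be the low, middle and top zones. Give each area of $\MM$ to an owner who always returns to it. The other $n=N-|\MM|$ OCGs are \emph{roamers}. Put $\lambda_m=\lambda(x_m)$ and $\alpha_m=\lambda_m/\sum_j\lambda_j$. A roamer first tries its home, if that lies in $\HH$. It then \emph{searches}, drawing areas independently from $\alpha$ and skipping those already tried. If all of $\HH$ is occupied, it goes through $\LL$ in a fixed order. Take an ergodic stationary law of the finite chain of homes and positions. Records are functions of its past and of the draws, so this defines a play.

Let $\kappa=\lim n/N$. Equation \eqref{eq:cut} reads
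\begin{equation}\label{eq:top}
\int_{v>w^*+\eta}\varphi(v-w^*)\,d\nu=\pi\kappa .
\end{equation}
The integrand lies strictly between $\pi$ and $1$. So for some $\theta>0$ and all large $N$,
\[
\pi n+\theta N\le|\HH|\le n-\theta N .
\]
We have $\max_m\alpha_m=O(1/N)$. Since $\nu$ is atomless and $\lambda$ is increasing on the top zone, for each $\zeta>0$ any $\zeta N$ areas of $\HH$ have $\alpha$-mass at least some $g(\zeta)>0$, for large $N$.

Treat $\LL$ as a single site $0$ of unlimited capacity. At each site $m\in\HH\cup\{0\}$, let $o_m$ count the occupants and $n_m$ the roamers \emph{waiting} in their turf with home there. These counts form a Markov chain $\mathbf X$. Put
\[
k_m=o_m+n_m,\qquad D=\eta\sum_{m\in\HH}n_mo_m,\qquad Z=\sum_{m\in\HH}\alpha_m(1-o_m).
\]
The number of roamers in the city is binomial with parameters $n$ and $\pi$. So at least $\theta N/2$ areas of $\HH$ are vacant, except with exponentially small probability. Entries into site $0$ are then exponentially rare, and $\E k_0$ is exponentially small. Hence the \emph{good event} $\{k_0=0,\ Z\ge g(\theta/2)\}$ fails with exponentially small probability. On it, searches start at rate $D$.

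\paragraph{Step 1: $D\ge c_2N$ with high probability, for some $c_2>0$.} Generate departures from each area of $\HH$ by its own rate-one clock, and attach an independent waiting time of rate $\eta$ to each ring. This dominates the $n_m$ jointly by independent Poisson variables of mean $1/\eta$. So $\sum_{\HH}k_m^2=O(N)$ with high probability. On the good event $\sum_{\HH}(k_m-1)_+\ge\theta N$. By the Cauchy--Schwarz inequality, a fixed positive fraction of the areas have $k_m\ge2$ with high probability.

For each such area, consider the following event in the next unit of time: its clock is silent, one designated waiting roamer stays in its turf and, if the area is vacant, a second one starts an outing. These events are conditionally independent and have probability at least $e^{-1-\eta}(1-e^{-\eta})$. Each forces $n_mo_m\ge1$ at the end of the interval. Stationarity gives the claim.

\paragraph{Step 2: a coupling.} Start two stationary copies $\mathbf X,\mathbf X'$ independently. At each site, match as many occupants, and as many waiting roamers, of the two copies as possible. Matched pairs move simultaneously and use the same draws. Let $\Delta=\Delta^o+\Delta^n\le2N$, where $\Delta^o=\sum|o_m-o'_m|$ and $\Delta^n=\sum|n_m-n'_m|$.

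The distance $\Delta$ never increases, from any pair of states. An unmatched move removes one discrepancy and creates at most one. A matched return to the turf changes nothing. If a matched outing ends at different sites, the copy that stops earlier fills an area occupied in the other copy. This removes one discrepancy, and the other copy creates at most one.

Let $Q^-$ be the set of areas of $\HH$ occupied only in $\mathbf X'$, and $Q^+$ the set of those occupied only in $\mathbf X$. Suppose a roamer of $\mathbf X$ finds its home occupied, and its first two draws lie in $Q^-$ and $Q^+$ respectively. Its entry removes a discrepancy. A second one also disappears: either the roamer is unmatched, or its partner fills the common home, or its partner fills the second draw. So $\Delta$ falls by $2$ at rate at least $D\alpha(Q^-)\alpha(Q^+)$, and
\[
\E\int_0^tD\,\alpha(Q^-)\alpha(Q^+)\,ds\le N .
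\]
Both copies have binomially many occupants, so $(|Q^+|-|Q^-|)/N\to0$ in probability. Up to an event of vanishing probability, $\Delta^o\ge\zeta N$ thus implies $|Q^\pm|\ge\zeta N/3$. With Step 1 we obtain, for fixed $t$,
\[
\int_0^t\PP(\Delta^o_s\ge\zeta N)\,ds\le\frac1{c_2\,g(\zeta/3)^2}+o(1).
\]
Next, $\Delta^n$ rises at rate at most $\Delta^o$ and falls at rate at least $\eta\Delta^n$. Hence $\eta\int_0^t\E\Delta_s^n\,ds\le2N+\int_0^t\E\Delta_s^o\,ds$. Since $\Delta_t$ is at most its average over $[0,t]$ and $\zeta$ is arbitrary,
\begin{equation}\label{eq:mix}
\lim_{t\to\infty}\limsup_{N\to\infty}\E\Delta_t/N=0 .
\end{equation}

\paragraph{Step 3: concentration of $D$ and $Z$.} Let $f$ be $1$-Lipschitz for $\Delta$, and let $P_t$ be the semigroup of $\mathbf X$. By the coupling, $P_tf$ is $1$-Lipschitz. The martingale $P_{t-s}f(\mathbf X_s)$ has jumps of size at most $2$ at rate at most $(1+\eta)N$. Also $\operatorname{Var}P_tf(\mathbf X_0)\le\frac12\E\Delta_t^2\le N\E\Delta_t$. Therefore
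\[
\operatorname{Var}f(\mathbf X)\le4(1+\eta)Nt+N\E\Delta_t ,
\]
and \eqref{eq:mix} gives $\operatorname{Var}f(\mathbf X)=o(N^2)$. Apply this to constant multiples of $NZ$ and of $\sum_{\HH}\min\{n_m,b\}o_m$, and let $b\to\infty$ using the Poisson bound. Every subsequence then has a further subsequence along which $D/N$ and $Z$ converge in probability to positive constants. Along it, $D/(Z\sum_j\lambda_j)$ converges in probability to a constant $\ell\in(0,\infty)$.

\paragraph{Step 4: a single area.} On the good event, searches reach $m\in\HH$ at rate $\alpha_mD/Z$ if it is vacant, and at rate $\alpha_m(D-\eta n_m)/(Z+\alpha_m)$ if it is occupied. These rates are bounded. Off the good event the rate is at most $\eta N$. So it differs from $\ell\lambda_m$ by $o(1)$ in mean, uniformly in $m$.

The count $k_m$ never returns to $0$, and it leaves $0$ at a positive rate when $D>0$. By stationarity, $\PP(k_m=0)\le\PP(D=0)\to0$. Take any sequence of areas of $\HH$ with $\lambda_m\to\lambda_\infty$. The laws of $(o_m,k_m)$ are tight. In any limit, let $s_k$ and $y_k$ be the probabilities of $(0,k)$ and $(1,k)$. Balance at the state $(0,k)$, and balance between $k_m=k$ and $k_m=k+1$, give \eqref{eq:bal} with $\lambda=\ell\lambda_\infty$. By Lemma~\ref{lem:cf}, $a_m=F(\ell\lambda_m)+o(1)$ uniformly on $\HH$.

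Since $\sum_{\HH}O_m=\pi n+o(1)$, it follows that
\[
\int_{v>w^*+\eta}\psi\bigl(F(\ell\,\lambda(v-w^*))\bigr)\,d\nu=\pi\kappa .
\]
The left side is strictly increasing in $\ell$, and \eqref{eq:top} gives equality at $\ell=1$. So $\ell=1$ for every subsequence, and $a_m=x_m+o(1)$ uniformly on $\HH$.

Collisions of roamers returning to their home $m$ lower $k_m$, and entries by searchers raise it, so these have equal rates. Thus $V_m$ equals the total rate at which searches reach $m$, which is $\lambda_m+o(1)$. There are no collisions in $\MM$, and those in $\LL$ are exponentially rare.

\paragraph{Step 5: incentives.} We have $w_m=w^*+o(1)$ uniformly on $\HH$, and $w_m\le w^*$ elsewhere. So $W\to w^*$. Only homes in $\LL$ are passed over, and their index is at most $w^*$. This gives (E1) with some $\eps_N\to0$.

Claims other than the home arise only in $\LL$, so every area other than the home has index at most $w^*+o(1)$. A home in $\MM\cup\HH$ has index at least $w^*-o(1)$. By \eqref{eq:belief}, so does every area of $\HH$ in which the OCG has not collided during the last $\log N$ units of time. On the good event, an outing is therefore $o(1)$-optimal unless its search reaches the site of such a recent collision. The expected number of recent collisions, summed over all OCGs, is $O(N\log N)$. On the good event, a search reaches any given area with probability $O(1/N)$. The outings that are not $o(1)$-optimal thus have rate $O(\log N)$, out of a total of $N\pi$. This gives (E2). \qed

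\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:literal}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The middle zone has positive mass because $w^*\in[\underline v,\overline v)$. Rewrite \eqref{eq:cut} as
\[
\int_{v>w^*}\max\{1,\psi(v-w^*)/\pi\}\,d\nu=1 .
\]
If $\eta\ge\overline\eta$, then $v^\dagger$ solves this equation and the top zone is empty. Conversely, if the top zone has no mass, then $w^*=v^\dagger$ and $\eta\ge\overline\eta$. This proves (i).

The left side is continuous in $(w^*,\eta)$, strictly decreasing in $w^*$ and nonincreasing in $\eta$. Also $\varphi(x)$ is nondecreasing in both $x$ and $\eta$. This proves (ii).

The limit in (iii) is $\int\lambda(v-w^*)\,d\nu$. It is continuous by Lemma~\ref{lem:cf} and (ii), and its sign is given by (i). As $\eta\to0$, the bound $\int\psi(v-w^*)\,d\nu\le\pi$ forces $w^*\to\overline v$. The limit then vanishes, since $\lambda(x)\le x_+$.
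\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Use the notation of the proof of Theorem~\ref{thm:main}. Property $(*)$ still holds. A claim older than $T$ now has $q\le p^m+e^{-T}$, and an index of at least $W-3\delta$ requires $q\ge p_0$. After enlarging $T$, every such claim outside $A_{4\delta}$ therefore has index below $W-3\delta$.

The case $|A_{4\delta}|=o(N)$ is impossible. With high probability, a fixed positive share of the OCGs are in their turf at time $0$ and satisfy $G_i$. On $E$, each of their outings either ends in $A_{4\delta}$ or is not $\eps$-optimal, and such outings would have rate $o(N)$. Hence \eqref{eq:poor} holds.

A stay in $m\notin A_{4\delta}$ is followed by more than $T$ units of time in the turf with probability $e^{-\eta T}$. The next entry of that OCG into $m$, which exists by recurrence, is then poor. So $\sum_{m\notin A_{4\delta}}O_m=o(N)$. We also have $O_m\ge\psi(v_m-W)$ everywhere, and $O_m\le\psi(v_m-W+4\delta)$ on $A_{4\delta}$. Letting $\delta\to0$ in \eqref{eq:mass} gives $W_\infty=w^\circ$ and the first claim.

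If $\nu$ has mass $1$, the nonconstant function $\psi(v-w^\circ)$ has mean $\pi$. A positive share of areas then have $O_m-\pi$ bounded away from zero. Lemma~\ref{lem:excess}, with a large fixed $t$, bounds their violence away from zero.
\end{proof}

\end{document}
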